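\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}

\title{The exact optimistic rate of $\ell_1$-regularized regression,\\ and a lower bound for every convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case prediction error of $\ell_1$-regularized regression with Gaussian covariates, including the leading constant, when the truth is $k$-sparse and only the covariance on its support is well conditioned. With $n$ samples, $p\gg n$ covariates, noise level $\sigma$, and smallest eigenvalue $\lambda_1$ on the support, the excess error $R$ of the best-tuned estimator asymptotically solves
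\[
n=2\left(k/\lambda_1-1\right)L\cdot(\sigma^2+R)/R^2,
\]
where $L$ is an explicit logarithm between $\log(p/n)$ and $\log p$. Foygel and Srebro had shown that this optimistic rate is necessary for $k=2$, up to logarithmic factors. Our lower bound, with $L=\log(p/n)$, holds for \emph{every} convex penalty fixed before the covariance, simultaneously along its regularization path. The penalty need not be separable, symmetric or homogeneous. In the noiseless case, or when $\log p/\log n\to\infty$, no such penalty improves on the $\ell_1$ norm even in the leading constant.
\end{abstract}

\section{Introduction}

Our setting is linear regression with a Gaussian random design:
\[
y=x^T\beta^*+\sigma z,\qquad x\sim N(0,\Sigma)\text{ in }\R^p,\qquad z\sim N(0,1)\text{ independent of }x .
\]
We collect $n$ independent observations in $X\in\R^{n\times p}$ and $Y\in\R^n$. With $\|b\|_\Sigma^2=b^T\Sigma b$, the excess prediction error and the training error of a vector $\beta$ are
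\[
\mathcal E(\beta)=\E\left[(y-x^T\beta)^2\right]-\sigma^2=\|\beta-\beta^*\|_\Sigma^2,
\qquad
\err(\beta)=\frac{\|Y-X\beta\|_2}{\sqrt n}.
\]
The Lasso \citep{Lasso} minimizes $\err(\beta)$ subject to a bound on $\|\beta\|_1$.

For $k\geq2$ and $0<\lambda_1\leq1$, let $\mathcal M(k,\lambda_1)$ be the set of pairs $(\Sigma,\beta^*)$ such that, with $J=\mathrm{Support}(\beta^*)$,
\[
\max_j\Sigma_{jj}\leq1,\qquad |J|\leq k,\qquad \lambda_{\min}(\Sigma_J)\geq\lambda_1,\qquad \|\beta^*\|_\Sigma=1 .
\]
Under an additional restricted eigenvalue condition, the Lasso attains the fast rate $\sigma^2k\log(p)/n$ \citep{BRT}. Without it, one still has $\|\beta^*\|_1^2\leq k/\lambda_1$, which leads to the optimistic rate
\begin{equation}\label{eq:opt}
\frac{k\log p}{\lambda_1n}+\sigma\sqrt{\frac{k\log p}{\lambda_1n}} .
\end{equation}
\citet{SST} obtained a bound of this form for bounded covariates, with extra logarithmic factors.

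\citet{FS} showed that this rate cannot be much improved for the Lasso. They constructed a $2$-sparse problem with $\Sigma_J=\mathbf I$ and $\|\Sigma\|_{sp}\leq2$ on which, for every constraint radius, some Lasso solution has excess error at least of order
\begin{equation}\label{eq:FS}
\frac1{n\log^2n}+\frac{\sigma}{\sqrt n\log^2n}.
\end{equation}
They proved the same for $\Sigma=\mathbf I_p$ and a dense $\beta^*$ of bounded $\ell_1$ norm. The later work closest to ours falls into four groups.

\begin{itemize}
\item {\bf Lower bounds for fixed designs:} \citet{DHL} gave a design on which the Lasso has error of order at least $n^{-1/2}$. \citet{ZWJ} proved a bound of order $\min\{\sigma^2,\sigma B/\sqrt n\}$ for sparse vectors of $\ell_1$ norm at most $B$. It covers coordinate-separable penalties, which may depend on the design and, for local minima, may be nonconvex. It lacks the factor $\sqrt{\log p}$, as they point out, and it vanishes at $\sigma=0$. See \citet{BellecBarrier} and \citet{PM} for other obstructions.

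\item {\bf Lower bounds for correlated random designs:} \citet{KKMR21,KKMR22} showed that the Lasso can fail at exact recovery even after a change of basis adapted to $\Sigma$.

\item {\bf Sharper upper bounds:} \citet{ZKSS} removed the extra logarithms for Gaussian data. To leading order, their bound on the excess error is $\rho^2+2\sigma\rho$ with $\rho=\|\beta^*\|_1\sqrt{2\log(p)/n}$. \citet{BellecWidth} refined the factor $\log p$, up to constants, using localized Gaussian widths.

\item {\bf Precise results for special designs:} For $\Sigma=\mathbf I_p$ and $p$ proportional to $n$, \citet{DJMM} computed the worst-case Lasso error over $\ell_q$ balls, and \citet{CM} proved lower bounds for general convex penalties. \citet{TYR} study the limits of convex penalties for right-rotationally invariant designs. \citet{LS} give instance-wise Lasso rates, up to constants, for diagonal $\Sigma$.
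\end{itemize}

Two questions remain for the class $\mathcal M(k,\lambda_1)$. Where between \eqref{eq:opt} and \eqref{eq:FS} does the worst-case error of the Lasso lie? Could another convex penalty, such as a sorted $\ell_1$ norm or a penalty with no symmetry at all, do better? We answer the first question up to a factor $1+o(1)$. For the second, we show that a convex penalty fixed in advance can gain at most the ratio of two explicit logarithms. This ratio equals one without noise and tends to one when $\log p/\log n\to\infty$.

\section{Results}

A \emph{penalty} is any proper, lower semicontinuous, convex function $f:\R^p\to\R\cup\{+\infty\}$ that does not depend on the sample.

\begin{definition}\label{def:sol}
A vector $\hat\beta$ is an \emph{$f$-regularized solution} if either
\begin{itemize}
\item[(i)] $\err(\hat\beta)>0$, and $\hat\beta$ minimizes $\err$ over $\{f\leq u\}$ for some $u\in\R$; or
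\item[(ii)] $\err(\hat\beta)=0$, $\hat\beta$ minimizes $f$ over $\{\err=0\}$, and $\inf f<f(\hat\beta)<\infty$.
\end{itemize}
\end{definition}

Suppose $Y\neq0$. If $f$ is minimized only at the origin, then every minimizer of $\err^2+\lambda f$, for every $\lambda>0$, is of type (i). If $f$ is a norm, then for every $u\geq0$ the set $\arg\min_{f\leq u}\err$ contains an $f$-regularized solution. Some restriction on interpolating solutions is unavoidable, because $\beta^*$ itself interpolates when $\sigma=0$.

For $D,L>0$, define
\begin{equation}\label{eq:R}
\mathcal R(D,L)=\frac{D^2L}{n}+\sqrt{\left(\frac{D^2L}{n}\right)^2+2\sigma^2\,\frac{D^2L}{n}}\;.
\end{equation}
This is the positive root $R$ of $nR^2=2D^2L(\sigma^2+R)$. We use two values of $L$:
\[
L_0=\log\frac pn,\qquad L_1=\log\frac{p}{\min\{n,\,D\sqrt n/\sigma\}},
\]
with $L_1=L_0$ if $\sigma=0$. In each theorem, $\epsilon\in(0,1)$ is arbitrary and we assume
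\begin{equation}\label{eq:regime}
0\leq\sigma\leq1,\qquad p\geq C_\epsilon\, n,\qquad n\geq C_\epsilon\, D^2\log(p/n),
\end{equation}
where $C_\epsilon$ is a sufficiently large constant depending only on $\epsilon$.

Our main result gives a single problem that is hard for every penalty, after most relabelings of the covariates.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $k\geq2$, $0<\lambda_1\leq1$ and $D=\sqrt{k/\lambda_1-1}$, and assume \eqref{eq:regime}. There is a pair $(\Sigma,\beta^*)\in\mathcal M(k,\lambda_1)$, with $\Sigma$ positive definite and of unit diagonal, that has the following property. For every penalty $f$, and for at least a $1-\epsilon$ fraction of the $p!$ relabelings of the covariates, with probability at least $1-\epsilon$,
\[
\mathcal E(\hat\beta)\geq(1-\epsilon)\,\mathcal R(D,L_0)\qquad\text{for all $f$-regularized solutions }\hat\beta .
\]
If only permutation-invariant penalties are considered, the statement holds with $L_1$ in place of $L_0$.
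\end{restatable}

The bound holds for all solutions at once, so the tuning parameter may be chosen by an oracle that sees both the sample and $\beta^*$. The penalty may depend on $n,p,k,\lambda_1$ and $\sigma$.

We next show that the Lasso meets the bound.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Let $D\geq1$ and assume \eqref{eq:regime}. Suppose that $\max_j\Sigma_{jj}\leq1$, $\|\beta^*\|_\Sigma\leq D$ and $\|\beta^*\|_1^2-\|\beta^*\|_\Sigma^2\leq D^2$. With probability at least $1-\epsilon$, every minimizer $\hat\beta$ of $\err$ over $\{\|\beta\|_1\leq\|\beta^*\|_1\}$ satisfies
\[
\mathcal E(\hat\beta)\leq(1+\epsilon)\,\mathcal R(D,L_1).
\]
\end{restatable}

Every member of $\mathcal M(k,\lambda_1)$ satisfies these hypotheses with $D^2=k/\lambda_1-1$. Hence, as $p/n\to\infty$ and $D^2L_0/n\to0$, the worst-case error of the best-tuned Lasso over this class is $(1+o(1))\mathcal R(D,L_1)$. In particular, it is asymptotic to
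\[
\frac{2(k/\lambda_1-1)\log(p/n)}{n}\quad\text{if }\sigma=0,
\qquad
\sigma\sqrt{\frac{2(k/\lambda_1-1)L_1}{n}}\quad\text{if $\sigma>0$ is fixed}.
\]
Asymptotically, any other penalty gains at most the factor
\[
\frac{\mathcal R(D,L_1)}{\mathcal R(D,L_0)}\leq\frac{L_1}{L_0}\leq1+\frac{\log n}{2\log(p/n)},
\]
and a permutation-invariant penalty gains nothing. We do not determine whether an asymmetric penalty can realize this gain in the noisy case with $p$ polynomial in $n$.

The covariance in Theorem~\ref{thm:main} has a common factor, and therefore a large spectral norm. Our last result treats the two settings of \citet{FS}, in which the spectral norm is bounded.

\begin{restatable}{theorem}{thmbounded}\label{thm:bounded}
In each part, assume \eqref{eq:regime} for the stated $D$.
\begin{itemize}
\item[(a)] Let $k\geq2$ and $D=\sqrt k-1$. There is a pair $(\Sigma,\beta^*)\in\mathcal M(k,1)$ with $\Sigma_J=\mathbf I_k$ and $\|\Sigma\|_{sp}\leq2$ such that, with probability at least $1-\epsilon$, all $\ell_1$-regularized solutions satisfy $\mathcal E(\hat\beta)\geq(1-\epsilon)\mathcal R(D,L_1)$.
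\item[(b)] Let $D\geq1$. Both lower bounds of Theorem~\ref{thm:main} hold with $\Sigma=\mathbf I_p$ and a suitable $\beta^*$ with $\|\beta^*\|_1=D$, in place of a member of $\mathcal M(k,\lambda_1)$.
\end{itemize}
\end{restatable}

For $k=2$, rescaling the response by $1/\sqrt2$ puts part (a) in the setting of Theorem~2 of \citet{FS}. The two factors $1/\log^2n$ in \eqref{eq:FS} then become $L_1$ and $\sqrt{L_1}$. Their thresholds on $n$ and $p$ are explicit, while our $C_\epsilon$ is not. Part (b) extends to all convex penalties, and to arbitrarily fast growth of $p/n$ within \eqref{eq:regime}, the extreme-undersampling behavior that \citet{DJMM} found for the Lasso. The fixed-point form of \eqref{eq:R} goes back to their work.

The idea of giving a sparse signal a second, dense representation is due to \citet{FS}. We also use the Gaussian comparison method of \citet{Gordon} and \citet{TOH}, a comparison of two radii in the spirit of \citet{Chatterjee}, and Maurey's sampling argument as in \citet{BellecWidth}. The main new step is an average over different problems. If a penalty worked for many relabelings, one of its sublevel sets would contain accurate solutions to many of them. Averaging those solutions whose supports happen to align with the noise gives a vector in the same sublevel set. That vector is inaccurate, yet it fits the data better than any accurate one.

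\section{Proofs}

From now on $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. Fix $\epsilon\in(0,1/4)$. It suffices to take an arbitrary sequence of parameters with $p/n\to\infty$ and $D^2L_0/n\to0$, and to prove each claim far enough along the sequence, with error factors $1\pm O(\epsilon)$. In all cases $D\geq\sqrt2-1$. The remaining $O(\cdot)$ and $o(\cdot)$ terms may depend on $\epsilon$. They are uniform in the penalty, its level and the labeling.

For the first claim of Theorem~\ref{thm:main} and its analogue in Theorem~\ref{thm:bounded}(b), put $L=L_0$ and $\ell=n$. For all other claims, put $L=L_1$ and $\ell=\lceil\min\{n,D\sqrt n/\sigma\}\rceil$. In both cases $L\to\infty$ and $\log(p/\ell)=L+o(1)$. Define
\[
\phi(t)=\sqrt{\sigma^2+t^2},\qquad \rho=D\sqrt{2L/n},\qquad r_*=\sqrt{\mathcal R(D,L)},\qquad \tau=\phi(r_*).
\]
Since $L_1\leq L_0+\log(\sqrt n/D)$, we have $\rho\to0$. By \eqref{eq:R}, $r_*^2=\rho\tau$. It follows that $r_*\geq\rho$, that $\max\{\sigma,\rho\}\leq\tau\leq\sigma+\rho$, and that $r_*\to0$. Set
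\[
m=\left\lceil\frac{D^2}{(1-\epsilon)^2r_*^2}\right\rceil,\qquad \eta=\frac{\epsilon^2\rho}{10},\qquad N=\lceil\tau/\eta\rceil+6 .
\]
Then $m\asymp D^2/(\rho\tau)\asymp\min\{n/L,\ D\sqrt n/(\sigma\sqrt L)\}$ and $N\asymp\tau/\rho$. Consequently
\begin{equation}\label{eq:orders}
D^2=o(m),\qquad \ell/L=O(m),\qquad m=O(\ell/\sqrt L),\qquad N=O(m),\qquad mN=O(n/L).
\end{equation}
In particular $m\to\infty$. Whenever $k$ is involved, $k=O(D^2)$, so we may assume $k\leq m\leq\ell/4$.

Let $r=D/\sqrt m$, except in the proof of Theorem~\ref{thm:main}, where $r$ is changed by a factor $1+o(1)$. Put $r_0=(1-\epsilon)r$. Since $t/\phi(t)$ is nondecreasing,
\begin{equation}\label{eq:r}
r=(1-\epsilon+o(1))r_*,\qquad r\sqrt{m/n}=O(\rho/\sqrt L),\qquad \frac{r^2}{\phi(r)}\leq(1-\epsilon+o(1))\rho .
\end{equation}
For the lower bounds it is therefore enough to show $\mathcal E(\hat\beta)\geq r_0^2$. The last part of \eqref{eq:r} also gives
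\begin{equation}\label{eq:perturb}
\sqrt{\sigma^2+r^2+a+o(r^2)}=\sqrt{\sigma^2+r^2+a}+o(\rho)\qquad\text{uniformly in }a\geq0 .
\end{equation}
Finally, define $\theta>0$ by $\Pr(|N(0,1)-\theta|\leq1)=2\ell/p$. Gaussian tail estimates give $\theta=(1+o(1))\sqrt{2L}$.

The first lemma contains the calculation that determines the constant.

\begin{lemma}\label{lem:scalar}
Far enough along the sequence, for all $|\gamma|\leq t\leq r_0$,
\[
\sqrt{\sigma^2+r^2+t^2-\gamma^2}-\theta\sqrt{m/n}\,(r-\gamma)\leq\phi(t)-9\eta .
\]
\end{lemma}
\begin{proof}
The map $a\mapsto\sqrt{a+r^2-\gamma^2}-\sqrt a$ is nonincreasing, and $\phi$ is convex on $\R$. Hence
\[
\sqrt{\sigma^2+r^2+t^2-\gamma^2}-\phi(t)\leq\phi(r)-\phi(\gamma)\leq\frac{r}{\phi(r)}(r-\gamma).
\]
We have $\theta\sqrt{m/n}=(1+o(1))\rho/r$, which by \eqref{eq:r} exceeds $r/\phi(r)$ by at least $(\epsilon-o(1))\rho/r$. Multiplying by $r-\gamma\geq\epsilon r$ gives a gain of at least $(\epsilon^2-o(1))\rho\geq9\eta$.
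\end{proof}

Let $G\in\R^{n\times d}$, $\mathbf z\in\R^n$ and $g\in\R^d$ have independent standard normal entries. For a nonempty compact set $T\subset\{h\in\R^d:\|h\|\leq2r\}$, define
\[
P(T)=\min_{h\in T}\frac{\|\sigma\mathbf z-Gh\|}{\sqrt n},\qquad
V(T)=\min_{h\in T}\left\{\phi(\|h\|)-\frac{\langle g,h\rangle}{\sqrt n}\right\},\qquad v(T)=\E V(T).
\]
By Gaussian concentration, for any fixed index set $U$ with $|U|\leq2m$, each of the following inequalities fails with probability at most $e^{-m}$:
\begin{equation}\label{eq:conc}
V(T)\leq v(T)+3r\sqrt{m/n},\qquad V(T)\geq v(T)-3r\sqrt{m/n},\qquad \|g_U\|\leq3\sqrt m .
\end{equation}
We need three more lemmas, whose proofs are in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:compare}
There are a number $\Delta=o(\rho)$ and a set $\mathcal Z$ with $\Pr(\mathbf z\in\mathcal Z)\to1$, neither depending on $T$, such that conditionally on any $\mathbf z\in\mathcal Z$:
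\begin{itemize}
\item[(i)] $P(T)\geq v(T)-\Delta$ with probability at least $1-12e^{-m}$;
\item[(ii)] if $T$ is convex, $P(T)\leq(v(T)+\Delta)_+$ with probability at least $1-12e^{-m}$.
\end{itemize}
\end{lemma}

Given a factorization $\Sigma=A^TA$ and a penalty $f$, write
\[
h(\beta)=A(\beta-\beta^*),\qquad T(u,t)=\{h(\beta):f(\beta)\leq u,\ \|h(\beta)\|\leq t\}.
\]
Then $\mathcal E(\beta)=\|h(\beta)\|^2$. Taking $X=GA$, we also have $\err(\beta)=\|\sigma\mathbf z-Gh(\beta)\|/\sqrt n$. The sets $T(u,t)$ are convex, and they are compact if $A$ is injective or $f$ is a norm.

\begin{lemma}\label{lem:path}
Suppose that the sets $T(u,t)$ are compact, and that
\begin{equation}\label{eq:gap}
v(T(u,2r))\leq v(T(u,r_0))_+-5\eta\qquad\text{whenever }T(u,r_0)\neq\emptyset .
\end{equation}
Then, with probability $1-o(1)$, all $f$-regularized solutions satisfy $\mathcal E(\hat\beta)\geq r_0^2$.
\end{lemma}

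Let $\Omega$ be the set of pairs $\omega=(J,S)$ of disjoint subsets of $[p]$ with $|J|=k$ and $|S|=m$. We give $\Omega$ the uniform probability measure and write $U=J\cup S$.

\begin{lemma}\label{lem:select}
Let $\Omega^-\subset\Omega$ have measure at least $q$, where $\log(1/q)=o(m)$. For each $\omega\in\Omega^-$, let $\mathcal G_\omega$ be an event of probability at least $1-e^{-4m}$ that depends only on $g_{U^c}$. With probability at least $q/4$ over $g$, there is a probability distribution $\pi$ on $\Omega^-$ such that:
\begin{itemize}
\item[(i)] for each $\omega$ in its support, $\mathcal G_\omega$ holds and $|g_j-\theta|\leq1$ for all $j\in U$;
\item[(ii)] the vectors $\E_\pi[\one_S/m]$ and $\E_\pi[\one_J/k]$ have Euclidean norm at most $2/\sqrt{q\ell}$.
\end{itemize}
The same holds for $k=0$, with the assertion about $J$ omitted.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

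\thmmain*

\begin{proof}
We build one problem for each $\omega\in\Omega$ and show that \eqref{eq:gap} holds for most $\omega$.

\paragraph{The construction.} Put $B=\sqrt{k/\lambda_1}$, so that $D^2=B^2-1$, and define
\[
\delta=L^{-1/8},\quad r^2=\frac{D^2}{m-1-\delta^2},\quad \kappa=\frac{r\sqrt m}{B},\quad c=\frac{\sqrt{1-(1+\delta^2)r^2}}{B},\quad \zeta=\sqrt{\frac{1-B^{-2}}{1-k^{-1}}}.
\]
Then $c^2+\kappa^2=1$ and $1/2\leq\kappa^2\leq1\leq\zeta^2\leq2$. Work in $\R^{p+1}$ with basis $e_0,\dots,e_p$; complements $U^c$ include the index $0$. Define the unit vector
\[
\mu=Bc\,e_0+r\frac{\one_S}{\sqrt m}+\delta r\frac{\one_J}{\sqrt k}.
\]
Let $\beta^*=(B/k)\one_J$ and $\Sigma=A^TA$, where $A$ has columns
\[
a_j=c\,e_0+\kappa e_j\quad(j\notin J),\qquad a_j=\frac\mu B+\zeta\left(e_j-\frac{\one_J}{k}\right)\quad(j\in J).
\]
All columns have unit norm, and $A\beta^*=\mu$. The eigenvalues of $\Sigma_J$ are $k/B^2=\lambda_1$ and $\zeta^2\geq1$. Thus $(\Sigma,\beta^*)\in\mathcal M(k,\lambda_1)$. A uniformly random relabeling of one such problem corresponds to a uniformly random $\omega$. Note that the dense vector $(B/m)\one_S$ is at distance only $\delta r$ from $\beta^*$ in $\|\cdot\|_\Sigma$.

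To compare different problems we use the affine map
\[
H(\beta)=c\,(\one^T\beta-B)\,e_0+\kappa\beta,
\]
which does not depend on $\omega$. Let $\Pi$ subtract the mean from a block of coordinates, and put $\alpha=\one_J^T\beta/B$. For $h=h(\beta)$ and $H=H(\beta)$, direct calculation gives $\one_J^TH=\alpha r\sqrt m$ and
\begin{equation}\label{eq:hH}
h_{U^c}=H_{U^c},\qquad h_S=H_S+(\alpha-1)r\frac{\one_S}{\sqrt m},\qquad h_J=\frac\zeta\kappa\,\Pi H_J+(\alpha-1)\delta r\frac{\one_J}{\sqrt k}.
\end{equation}
The block $h_J$ determines $\alpha$ and $\beta_J$, and then $h$ determines $\beta$. So $A$ is injective and $\Sigma$ is positive definite. We write $T_\omega(u,t)$ for the sets belonging to problem $\omega$.

\paragraph{Choosing a common level.} By Lemma~\ref{lem:path}, it is enough to show that \eqref{eq:gap} fails on a subset of $\Omega$ of measure at most $\epsilon$. Suppose otherwise, and for each failing $\omega$ choose a level $u_\omega$ at which it fails. Then
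\[
-5\eta<v(T_\omega(u_\omega,2r))\leq v(T_\omega(u_\omega,r_0))\leq\phi(r_0)\leq\tau,
\]
where the third inequality comes from evaluating at any fixed point of the set. Cover $(-5\eta,\tau]$ by $N$ intervals of length $\eta$. There is then a number $\bar v$ such that, on a set of $\omega$ of measure at least $\epsilon/N$,
\begin{equation}\label{eq:bin}
v(T_\omega(u_\omega,r_0))\leq\bar v,\qquad v(T_\omega(u_\omega,2r))>\bar v-6\eta .
\end{equation}
Let $\bar u$ be a median of $u_\omega$ on this set. Its subsets $\Omega^-=\{u_\omega\leq\bar u\}$ and $\Omega^+=\{u_\omega\geq\bar u\}$ each have measure at least $q=\epsilon/(2N)$.

For the claim about permutation-invariant $f$, we may use the same level $\bar u$ for all $\omega$. The values of $v$ then do not depend on $\omega$, and we take $\Omega^\pm=\Omega$ and $q=1$. In both cases, \eqref{eq:orders} gives
\begin{equation}\label{eq:q}
\log(1/q)=o(m),\qquad \frac{m}{q\ell}=O(L^{-1/2})=O(\delta^4).
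\end{equation}

\paragraph{Accurate vectors for the problems in $\Omega^-$.} For $\omega\in\Omega^-$, let
\[
F_\omega=\min_{h\in T_\omega(u_\omega,r_0)}\left\{\phi(\|h\|)-\frac{\langle g_{U^c},h_{U^c}\rangle}{\sqrt n}\right\}.
\]
This is an $(r/\sqrt n)$-Lipschitz function of $g_{U^c}$. It differs from $V(T_\omega(u_\omega,r_0))$ by at most $r\|g_U\|/\sqrt n$, so $\E F_\omega\leq\bar v+r\sqrt{2m/n}$. Hence the event
\[
\mathcal G_\omega=\left\{F_\omega\leq\bar v+5r\sqrt{m/n}\right\}
\]
has probability at least $1-e^{-4m}$. Fix a $g$ for which Lemma~\ref{lem:select} provides a distribution $\pi$.

For $\omega$ in the support of $\pi$, choose $\beta_\omega$ such that $h=h(\beta_\omega)$ attains $F_\omega$. Then $f(\beta_\omega)\leq\bar u$. Put $\gamma=-\one_S^Th/\sqrt m$, so that $|\gamma|\leq\|h\|\leq r_0$. Separate the means of the blocks $S$ and $J$ in $H=H(\beta_\omega)$. By \eqref{eq:hH},
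\begin{equation}\label{eq:decomp}
H=w+b_S\frac{\one_S}{m}+b_J\frac{\one_J}{k},\qquad b_S=\sqrt m\,\big((1-\alpha)r-\gamma\big),\qquad b_J=\sqrt m\,\alpha r,
\end{equation}
where $w_{U^c}=h_{U^c}$, $w_S=\Pi h_S$ and $w_J=(\kappa/\zeta)\Pi h_J$. The component of $h$ along $\one_J$ has length $|\alpha-1|\delta r$, so $|\alpha-1|\leq1/\delta$. Therefore
\begin{equation}\label{eq:wb}
\|w\|^2\leq\|h\|^2-\gamma^2,\qquad |b_S|,|b_J|\leq2r\sqrt m/\delta .
\end{equation}
The sum $\one_U^TH=b_S+b_J=\sqrt m(r-\gamma)$ does not depend on $\alpha$. That is, the mass on $U$ is the same however $\beta_\omega$ divides it between the sparse and dense representations. By \eqref{eq:wb} and \eqref{eq:r}, $\|H_U\|_1=O(r\sqrt m/\delta)=o(\rho\sqrt n)$. Since $|g_j-\theta|\leq1$ on $U$, we obtain
\begin{equation}\label{eq:linear}
\frac{\langle g,H\rangle}{\sqrt n}\geq\frac{\langle g_{U^c},h_{U^c}\rangle}{\sqrt n}+\theta\sqrt{m/n}\,(r-\gamma)-o(\rho).
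\end{equation}

\paragraph{Averaging.} Let $\bar\beta=\E_\pi\beta_\omega$ and $\bar H=H(\bar\beta)=\E_\pi H(\beta_\omega)$. Convexity gives $f(\bar\beta)\leq\bar u$. Bounding the last two terms of \eqref{eq:decomp} entrywise with \eqref{eq:wb}, and using Lemma~\ref{lem:select}(ii) and \eqref{eq:q}, we get
\[
\|\bar H-\E_\pi w\|\leq\frac{8r\sqrt m}{\delta\sqrt{q\ell}}=O(\delta r)=o(r).
\]
In particular, $\|\bar H\|\leq r_0+o(r)\leq r$. The function $\chi(w)=\sqrt{\sigma^2+r^2+\|w\|^2}$ is convex, so \eqref{eq:perturb} gives $\chi(\bar H)\leq\E_\pi\chi(w)+o(\rho)$. Combining this with \eqref{eq:wb}, \eqref{eq:linear} and Lemma~\ref{lem:scalar} at $t=\|h\|$ yields
\begin{equation}\label{eq:average}
\chi(\bar H)-\frac{\langle g,\bar H\rangle}{\sqrt n}\leq\E_\pi F_\omega-9\eta+o(\rho)\leq\bar v-8\eta .
\end{equation}

\paragraph{A contradiction for some problem in $\Omega^+$.} For $\omega\in\Omega^+$, let $\mathcal A_\omega$ be the closed set of those $g$ for which some $\beta$, with $H=H(\beta)$, satisfies
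\begin{equation}\label{eq:witness}
f(\beta)\leq\bar u,\qquad \|H\|\leq r,\qquad \|H_U\|\leq\delta r,\qquad \chi(H)-\frac{\langle g,H\rangle}{\sqrt n}\leq\bar v-8\eta .
\end{equation}
For the vector $\bar H$ above, the average of $\|\bar H_U\|^2$ over $\Omega^+$ is at most $2mr^2/(qp)=O(\delta^4r^2)$. By Markov's inequality and \eqref{eq:average}, $g\in\mathcal A_\omega$ for at least half of the $\omega\in\Omega^+$. This happens with probability at least $q/4$ over $g$. So some fixed $\omega\in\Omega^+$ has $\Pr(\mathcal A_\omega)\geq q/8$.

Since $q/8>3e^{-m}$, there is a $g\in\mathcal A_\omega$ for which \eqref{eq:conc} holds with $T=T_\omega(u_\omega,2r)$. Take $\beta$ as in \eqref{eq:witness}, and compute $\alpha$ and $h=h(\beta)$ in problem $\omega$. We have $|\alpha|=|\one_J^TH|/(r\sqrt m)\leq\delta$. By \eqref{eq:hH}, $h$ agrees with $H$ off $U$, and $\|h_U\|\leq r+O(\delta r)$. Thus
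\[
\|h\|^2\leq r^2+\|H\|^2+o(r^2)\leq4r^2,\qquad |\langle g,h-H\rangle|\leq2r\|g_U\|=o(\rho\sqrt n).
\]
Since $f(\beta)\leq\bar u\leq u_\omega$, the vector $h$ lies in $T_\omega(u_\omega,2r)$. By \eqref{eq:conc}, \eqref{eq:perturb} and \eqref{eq:witness},
\[
v(T_\omega(u_\omega,2r))\leq\phi(\|h\|)-\frac{\langle g,h\rangle}{\sqrt n}+o(\rho)\leq\bar v-8\eta+o(\rho).
\]
This contradicts \eqref{eq:bin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\thmupper*

\begin{proof}
Let $B=\|\beta^*\|_1$, $A=\Sigma^{1/2}$ and $r_1=(1+\epsilon)r_*\leq2r$. The set $K=\{h(\beta):\|\beta\|_1\leq B\}$ is compact and convex, and contains $0$. Put
\[
T=\{h\in K:\|h\|\leq r_*\},\qquad T'=\{h\in K:\|h\|=r_1\}.
\]
If $T'$ is empty, every element of $K$ has norm less than $r_1$ and we are done. Otherwise let $W=\E\max_{h\in T'}\langle g,h\rangle/\sqrt n$. We first show that
\begin{equation}\label{eq:width}
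W\leq(1+o(1))\rho .
\end{equation}

\paragraph{Proof of \eqref{eq:width}.} Let $M=\lceil m/L\rceil$, and let $\mathcal N$ be the set of averages of $M$ elements of $\{\pm Be_j:j\in[p]\}$, with repetitions allowed. Then $|\mathcal N|\leq\binom{2p+M-1}{M}\leq(3ep/M)^M$. By \eqref{eq:orders}, $\ell/M=O(L^2)$, so $\log(1+|\mathcal N|)\leq(1+o(1))ML$. Let $Z$ be the maximum of $0$ and the variables $\langle g,h(b)\rangle/\|h(b)\|$, over $b\in\mathcal N$ with $h(b)\neq0$. Then $\E Z\leq\sqrt{(2+o(1))ML}$.

Take $\beta$ with $\|\beta\|_1\leq B$ and $h(\beta)\in T'$. It is the mean of a distribution on $\{\pm Be_j\}$. The average $b\in\mathcal N$ of $M$ independent draws from this distribution satisfies
\[
\E_b\|h(b)\|^2\leq r_1^2+\frac{B^2-\|\beta\|_\Sigma^2}{M}\leq\frac{Mr_1^2+D^2+2Dr_1}{M}=(1+o(1))\frac{D^2}{M}.
\]
Here we used $\|\beta\|_\Sigma^2\geq\|\beta^*\|_\Sigma^2-2Dr_1$ and $Mr_1^2=O(D^2/L+r_1^2)$. Hence
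\[
\langle g,h(\beta)\rangle=\E_b\langle g,h(b)\rangle\leq(1+o(1))ZD/\sqrt M .
\]
Maximizing over $\beta$ and taking expectations proves \eqref{eq:width}.

\paragraph{Comparing the two radii.} We have $v(T')=\phi(r_1)-W$. Since $T'/(1+\epsilon)\subset T$, we also have $v(T)\leq\phi(r_*)-W/(1+\epsilon)$. Convexity gives $\phi(r_1)-\phi(r_*)\geq\epsilon r_*^2/\tau=\epsilon\rho$, and moreover $\phi(r_1)\geq r_1\geq(1+\epsilon)\rho$. Therefore
\[
v(T')-v(T)\geq\left(\frac{\epsilon^2}{1+\epsilon}-o(1)\right)\rho,\qquad v(T')\geq(\epsilon-o(1))\rho .
\]
By Lemma~\ref{lem:compare}, $P(T')>P(T)$ with probability $1-o(1)$. Suppose a minimizer had $\|h(\hat\beta)\|\geq r_1$. The segment from $h(\hat\beta)$ to a point attaining $P(T)$ would meet $T'$, and convexity of the training error would give $P(T')\leq P(T)$. So, with probability $1-o(1)$, every minimizer has $\mathcal E(\hat\beta)<(1+\epsilon)^2r_*^2$.
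\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\thmbounded*

\begin{proof}
In both parts, $r=D/\sqrt m$.

\paragraph{Proof of (a).} Fix $(J,S)\in\Omega$ and $j_0\in[p]\setminus U$. In $\R^p$, let $\mu=\sqrt{1-r^2}\,e_{j_0}+r\one_S/\sqrt m$. Let $\beta^*=\one_J/\sqrt k$, and let $A$ have columns
\[
a_j=e_j\quad(j\notin J),\qquad a_j=\mu/\sqrt k+e_j-\one_J/k\quad(j\in J).
\]
Each of the two families of columns is orthonormal. So $\Sigma=A^TA$ has unit diagonal, $\Sigma_J=\mathbf I_k$ and $\|\Sigma\|_{sp}\leq2$. Also $A\beta^*=\mu$ is a unit vector.

We verify \eqref{eq:gap} for $f=\|\cdot\|_1$. Fix $u$ with $T(u,r_0)\neq\emptyset$. The number of $j\notin U$ with $|g_j-\theta|\leq1$ is binomial with mean $(2-o(1))\ell\to\infty$. We can therefore fix a $g$ for which there is a set $I$ of $\ell$ such indices, and for which \eqref{eq:conc} holds for both $T(u,r_0)$ and $T(u,2r)$.

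Choose $\beta$ with $\|\beta\|_1\leq u$ such that $h=h(\beta)$ attains $V(T(u,r_0))$. Put $\alpha=\one_J^T\beta/\sqrt k$ and $\gamma=-\one_S^Th/\sqrt m$. From $h_S=\beta_S+(\alpha-1)r\one_S/\sqrt m$ and $r\sqrt m=\sqrt k-1$, we get
\[
\|\beta_U\|_1\geq|\alpha|\sqrt k+\one_S^T\beta=|\alpha|\sqrt k-\alpha(\sqrt k-1)+\sqrt m(r-\gamma)\geq|\alpha|+\sqrt m(r-\gamma).
\]
Hence the vector
\[
\beta'=\beta_{U^c}+\alpha\sqrt{1-r^2}\,e_{j_0}+\sqrt m(r-\gamma)\one_I/\ell
\]
satisfies $\|\beta'\|_1\leq\|\beta\|_1\leq u$. Its image is
\[
h'=h(\beta')=h_{U^c}-r\one_S/\sqrt m+\sqrt m(r-\gamma)\one_I/\ell .
\]
The last term has norm at most $2r\sqrt{m/\ell}=o(r)$. Thus
\begin{align*}
\|h'\|^2&\leq r^2+\|h\|^2-\gamma^2+o(r^2)\leq4r^2,\\
\langle g,h'\rangle&\geq\langle g,h\rangle-2r\|g_U\|+(\theta-1)\sqrt m(r-\gamma).
\end{align*}
By \eqref{eq:r}, \eqref{eq:perturb} and Lemma~\ref{lem:scalar}, $V(T(u,2r))\leq V(T(u,r_0))-9\eta+o(\rho)$. By \eqref{eq:conc}, the same holds with $v$ in place of $V$. This gives \eqref{eq:gap}, and Lemma~\ref{lem:path} completes the proof.

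\paragraph{Proof of (b).} Take $k=0$, $J=\emptyset$, $A=\mathbf I_p$, $\beta^*=r\one_S/\sqrt m$ and $H(\beta)=\beta$. Then $\|\beta^*\|_1=D$, and \eqref{eq:hH} holds with $\alpha=0$ and no $J$ block. After its first paragraph, the proof of Theorem~\ref{thm:main} uses the construction only through \eqref{eq:hH} and the fact that $H$ is affine, injective and independent of $\omega$. It therefore applies with all terms involving $J$ deleted.
\end{proof}

\section{Proofs for Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:compare}}

We use the Gaussian min-max theorem in the following form \citep[Theorem 3]{TOH}. Let $T\subset\R^d$ and $Q\subset\R^n$ be compact, let $\psi$ be continuous, and let $G,g,\xi$ be independent standard Gaussian arrays. Define
\[
\Phi_1=\min_{h\in T}\max_{s\in Q}\left\{s^TGh+\psi(h,s)\right\},\qquad
\Phi_2=\min_{h\in T}\max_{s\in Q}\left\{\|h\|\,\xi^Ts+\|s\|\,g^Th+\psi(h,s)\right\}.
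\]
Then $\Pr(\Phi_1<a)\leq2\Pr(\Phi_2\leq a)$ for every $a\in\R$. If $T$ and $Q$ are convex and $\psi$ is convex-concave, then also $\Pr(\Phi_1>a)\leq2\Pr(\Phi_2\geq a)$.

Condition on $\mathbf z$, let $Q$ be the unit ball, and let $\psi(h,s)=\sigma s^T\mathbf z$. After changing the signs of $G$ and $g$, we have $\Phi_1=\sqrt n\,P(T)$ and
\[
\Phi_2=\Big(\min_{h\in T}\left\{\big\|\sigma\mathbf z+\|h\|\xi\big\|-\langle g,h\rangle\right\}\Big)_+ .
\]
Let $\mathcal Z=\{\mathbf z:|\|\mathbf z\|^2/n-1|\leq L^{1/4}/\sqrt n\}$. By Chebyshev's inequality it has probability at least $1-2/\sqrt L$. On it $\|\mathbf z\|^2\leq2n$, since $L=o(n)$.

Fix $\mathbf z\in\mathcal Z$. We apply the Gaussian tail bound, the chi-square bounds of \citet[Lemma 1]{LM} with $m\leq n$, and \eqref{eq:conc}. With probability at least $1-6e^{-m}$,
\[
|\langle\mathbf z,\xi\rangle|\leq2\sqrt{nm},\qquad \big|\|\xi\|^2-n\big|\leq4\sqrt{nm},\qquad |V(T)-v(T)|\leq3r\sqrt{m/n}.
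\]
On this event, expand the square and use $|a-b|\leq|a^2-b^2|/b$ with $b=\phi(t)\geq\max\{\sigma,t\}$; the case $\phi(t)=0$ is trivial. This gives
\[
\left|\frac{\|\sigma\mathbf z+t\xi\|}{\sqrt n}-\phi(t)\right|\leq\frac{L^{1/4}+8t\sqrt m}{\sqrt n}\qquad\text{for all }t\geq0 .
\]
Put $\Delta=(L^{1/4}+20r\sqrt m)/\sqrt n=o(\rho)$. On the same event,
\[
v(T)-\Delta<\Phi_2/\sqrt n\leq(v(T)+\Delta)_+ .
\]
The first comparison inequality gives (i). The second gives (ii) on letting $a/\sqrt n$ decrease to $(v(T)+\Delta)_+$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}

We may assume $\Delta\leq\eta$. Condition on $\mathbf z\in\mathcal Z$. Since $v(T(u,r_0))\leq\tau$, the levels $u$ with $T(u,r_0)\neq\emptyset$ are covered by the sets
\[
\mathcal U_i=\{u:i\eta\leq v(T(u,r_0))_+<(i+1)\eta\},\qquad 0\leq i<N .
\]
For $u\in\mathcal U_i$, Lemma~\ref{lem:compare} and \eqref{eq:gap} show that each of the events
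\[
\{P(T(u,r_0))<(i-1)\eta\},\qquad \{P(T(u,2r))>((i-3)\eta)_+\}
\]
has probability at most $12e^{-m}$. For fixed $i$, each family of events is monotone in $u$, because the sets $T(u,t)$ are nested. So its union over $u\in\mathcal U_i$ also has probability at most $12e^{-m}$. By \eqref{eq:orders}, $24Ne^{-m}\to0$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:improve}
P(T(u,2r))\leq\big(P(T(u,r_0))-2\eta\big)_+\qquad\text{for all $u$ with }T(u,r_0)\neq\emptyset .
\end{equation}

Assume \eqref{eq:improve}, and suppose that an $f$-regularized solution has $\|h(\hat\beta)\|<r_0$. In case (i) of Definition~\ref{def:sol}, applying \eqref{eq:improve} at $u=f(\hat\beta)$ gives a feasible vector with strictly smaller training error. This is a contradiction.

In case (ii), move $\hat\beta$ slightly towards a point of smaller penalty. This gives a vector $\beta$ with $f(\beta)<f(\hat\beta)$, $\|h(\beta)\|\leq r_0$ and $\err(\beta)\leq2\eta$. Applying \eqref{eq:improve} at $u=f(\beta)$ gives a vector with zero training error and penalty less than $f(\hat\beta)$. This is again a contradiction. \qed

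\subsection{Proof of Lemma~\ref{lem:select}}

Let $I\subset[p]$ consist of the $\ell$ indices for which $g_j$ is closest to $\theta$. Given $g$, draw $\omega$ uniformly among the pairs with $U\subset I$. By exchangeability, $\omega$ is uniform on $\Omega$, so $\Pr(\omega\in\Omega^-)\geq q$. Call $\omega$ \emph{good} if it lies in $\Omega^-$ and satisfies the conditions in (i). A draw in $\Omega^-$ can fail to be good in two ways.

First, some $j\in U$ may have $|g_j-\theta|>1$. This requires a binomial variable with mean $2\ell$ to be less than $\ell$, which has probability at most $e^{-\ell/4}\leq e^{-m}$.

Second, we may have $|g_j-\theta|\leq1$ throughout $U$ while $\mathcal G_\omega$ fails. For fixed $\omega$ these two events are independent. Writing $m'=m+k$ and summing over $\omega$, the probability of such a draw is at most
\[
\frac{\binom p{m'}}{\binom\ell{m'}}\left(\frac{2\ell}{p}\right)^{m'}e^{-4m}\leq4^{m'}e^{-4m}\leq e^{-m},
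\]
where we used $m'\leq2m\leq\ell/2$.

So the draw is good with probability at least $q-2e^{-m}\geq q/2$. Consequently, with probability at least $q/4$ over $g$, the conditional probability of a good draw is at least $q/4$. For such $g$, let $\pi$ be the law of the draw given that it is good. Then (i) holds.

Before this last conditioning, each index belongs to $S$ with probability at most $m/\ell$, and to $J$ with probability at most $k/\ell$. Hence $\E_\pi[\one_S/m]$ and $\E_\pi[\one_J/k]$ are probability vectors with entries at most $4/(q\ell)$. Their squared norms are at most $4/(q\ell)$, which proves (ii). \qed

\end{document}
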